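# A Short Convergence Proof for the Fixed Point Algorithm Based on Quasi-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm FP²O_QN minimizes the sum of a smooth convex function and a convex function composed with a linear map. We give a short, self-contained proof of its global convergence. We use one fixed norm in which every step taken from a non-fixed point strictly decreases the distance to every fixed point. This follows from a three-line computation, and compactness then gives convergence. The argument treats the plain and relaxed algorithms together, includes the critical value of the dual parameter, and extends unchanged to the known sharp bound 4/3. It also covers the parameters originally used for Gaussian image deblurring.

**Keywords:** fixed-point algorithm; primal-dual; proximity operator; paracontraction; total variation

## 1. Introduction

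Many variational models in image processing lead to the problem

$$\min_{u\in\mathbb R^N}\ f_1(Bu)+f_2(u).\tag{1.1}$$

Here $B$ is an $M\times N$ matrix, $f_1:\mathbb R^M\to\mathbb R$ and $f_2:\mathbb R^N\to\mathbb R$ are convex, and $f_2$ is differentiable and satisfies, for some $\beta>0$ and all $u,u'$,

$$(\nabla f_2(u)-\nabla f_2(u'))^T(u-u')\ge\beta\|\nabla f_2(u)-\nabla f_2(u')\|_2^2.\tag{1.2}$$

We assume throughout that (1.1) has a solution. A typical example is total variation (TV) deblurring, in which $B$ is a discrete gradient, $f_1$ is a norm and $f_2(u)=\frac12\|Ku-b\|_2^2$.

The proximity operator of $f_1\circ B$ is seldom explicit. Micchelli, Shen and Xu [2] computed it by a fixed-point iteration. Interlacing one such iteration with one gradient step gives the method of Loris and Verhoeven [3], also known as PDFP²O [4] and PAPC [5]. D.-Q. Chen et al. [1] replaced the scalar step size by $Q^{-1}$, with $Q$ symmetric positive definite, and called the result FP²O_QN. It has a dual parameter $\lambda>0$ and a relaxation parameter $\kappa\in[0,1)$. Their main result [1, Theorems 3.7 and 3.8] is that the iterates converge whenever

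$$\|Q^{-1}\|_2<2\beta,\qquad \rho:=\lambda\,\lambda_{\max}(BQ^{-1}B^T)\le1.\tag{1.3}$$

Several proofs are available. The one in [1], which follows [4], shows that the iteration is nonexpansive and applies Opial's theorem when $\kappa>0$. For $\kappa=0$ it sums the one-step estimate, extracts three limits, and combines them to show that the steps tend to zero. Combettes, Condat, Pesquet and Vũ [6] identified the method as a forward-backward algorithm in a suitable metric. This reduces the result to the convergence theorem for that algorithm, but it excludes $\rho=1$, where the metric is singular. The endpoint can be recovered by adding variables and invoking the convergence of Davis–Yin splitting [7,8].

The closest work is that of Li and Yan [9]. They proved convergence of the unrelaxed method for $\rho<4/3$ and showed that this bound is sharp, extending a result of He, Ma and Yuan [10]. Their descent inequality is also the one used in the recent analysis [11]. Its proof introduces an auxiliary parameter, splits an indefinite matrix into two parts, and balances the resulting cross terms by Young's inequality.

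In this paper we prove convergence for all $\rho<4/3$ and all $\kappa\in[0,1)$ by a single argument. It has no auxiliary parameter, no cross term to balance and no summation, and it quotes no convergence theorem. Our contribution is the proof, since the enlarged range of $\rho$ is due to [9]. The concluding compactness argument is the classical one for paracontractions of Elsner, Koltracht and Neumann [12], and we give it in full.

Section 2 recalls the algorithm and introduces the norm. Section 3 contains the proof. Section 4 gives a scalar example and an application to deblurring.

## 2. The fixed-point algorithm and its norm

### 2.1. The existing algorithm

Recall that $\operatorname{prox}_f(y)$ is the unique minimizer of $f+\frac12\|\cdot-y\|_2^2$. Put

$$h(u)=u-Q^{-1}\nabla f_2(u),\qquad J=I-\operatorname{prox}_{f_1/\lambda},\qquad B^*=\lambda Q^{-1}B^T.$$

One step of FP²O_QN maps $w=(v,u)\in\mathbb R^M\times\mathbb R^N$ to $Tw=(v^+,u^+)$, where

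$$v^+=J\big(v+B(h(u)-B^*v)\big),\qquad u^+=h(u)-B^*v^+.\tag{2.1}$$

The two algorithms of [1] are the cases $\kappa=0$ and $0<\kappa<1$ of

$$w^{k+1}=T_\kappa w^k,\qquad T_\kappa=\kappa I+(1-\kappa)T.\tag{2.2}$$

### 2.2. Proposed choice of norm

We give $\mathbb R^N$ the inner product $u^TQu'$ and $\mathbb R^M$ the inner product $\lambda v^Tv'$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to these, while $\|\cdot\|_2$ is the usual norm. Then $B^*$ is the adjoint of $B$, and

$$\|B^*v\|^2=\lambda^2v^TBQ^{-1}B^Tv\le\rho\|v\|^2.\tag{2.3}$$

For $\rho<2$ we can therefore define a norm on $\mathbb R^M\times\mathbb R^N$ by

$$\|(v,u)\|_E^2=\|u\|^2+\|v\|^2-\tfrac12\|B^*v\|^2.\tag{2.4}$$

The coefficient $\frac12$ lies midway between the coefficient $0$ used in [1,4] and the coefficient $1$ used in [6]. Section 4.1 shows that neither of those choices gives strict decrease at $\rho=1$.

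## 3. Convergence analysis

We begin with the standard properties of $J$ and $h$.

**Proposition 3.1.** *The maps $J$ and $h$ are continuous, and the following hold.*

*(i) $\|J(y)-J(y')\|^2\le\langle J(y)-J(y'),\,y-y'\rangle$ for all $y,y'$.*

*(ii) If $\|Q^{-1}\|_2<2\beta$, then $\|h(u)-h(u')\|\le\|u-u'\|$, with equality only if $h(u)-h(u')=u-u'$.*

*Proof.* The optimality condition for the proximity operator reads

$$v=J(y)\iff\lambda v\in\partial f_1(y-v).\tag{3.1}$$

So (i) is the monotonicity of $\partial f_1$. For (ii), let $g=\nabla f_2(u)-\nabla f_2(u')$. By (1.2),

$$\begin{aligned}\|h(u)-h(u')\|^2&=\|u-u'\|^2-2g^T(u-u')+g^TQ^{-1}g\\&\le\|u-u'\|^2-(2\beta-\|Q^{-1}\|_2)\|g\|_2^2,\end{aligned}$$

and equality in (ii) forces $g=0$. Continuity follows from (i) and (1.2) by the Cauchy–Schwarz inequality. ∎

**Proposition 3.2.** *A point $u$ solves (1.1) if and only if $(v,u)$ is a fixed point of $T$ for some $v$.*

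*Proof.* By (2.1), the pair $(v,u)$ is fixed exactly when $u=h(u)-B^*v$ and $v=J(v+Bu)$. By (3.1), these equations say that $\nabla f_2(u)+\lambda B^Tv=0$ and $\lambda v\in\partial f_1(Bu)$. Since $f_1$ and $f_2$ are finite and convex, the subdifferential of the objective at $u$ is $\nabla f_2(u)+B^T\partial f_1(Bu)$ [13, Theorems 23.8 and 23.9]. Hence such a $v$ exists exactly when this set contains $0$. ∎

The next lemma is the only estimate we need for $T$.

**Lemma 3.3.** *Let $\|Q^{-1}\|_2<2\beta$ and $\rho<4/3$. If $w^*$ is a fixed point of $T$ and $w$ is not, then*

$$\|Tw-w^*\|_E<\|w-w^*\|_E.$$

*Proof.* With $w=(v,u)$ and $w^*=(v^*,u^*)$, put

$$p=v-v^*,\qquad q=v^+-v^*,\qquad z=h(u)-h(u^*).$$

Then $Tw-w^*=(q,\,z-B^*q)$. The arguments of $J$ in (2.1) at $w$ and at $w^*$ differ by $p+B(z-B^*p)$, so Proposition 3.1(i) gives

$$\langle B^*q,z\rangle\ge\|q\|^2-\langle p,q\rangle+\langle B^*p,B^*q\rangle.$$

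Expanding (2.4) and inserting this bound, we get

$$\begin{aligned}\|(p,z)\|_E^2-\|Tw-w^*\|_E^2&=\|p\|^2-\|q\|^2+2\langle B^*q,z\rangle-\tfrac12\|B^*p\|^2-\tfrac12\|B^*q\|^2\\&\ge\|p-q\|^2+2\langle B^*p,B^*q\rangle-\tfrac12\|B^*p\|^2-\tfrac12\|B^*q\|^2\\&=\|p-q\|^2-\tfrac34\|B^*(p-q)\|^2+\tfrac14\|B^*(p+q)\|^2.\end{aligned}\tag{3.2}$$

By (2.3) and $\rho<4/3$, the last line is positive unless $q=p$ and $B^*q=0$, in which case it is zero. By Proposition 3.1(ii), $\|(p,z)\|_E<\|w-w^*\|_E$ unless $z=u-u^*$, in which case the two are equal. If both exceptions occurred, we would have $Tw-w^*=(p,u-u^*)=w-w^*$, and $w$ would be fixed. ∎

We can now prove the main theorem. It contains both convergence theorems of [1], because (1.3) implies its hypotheses.

**Theorem 3.4.** *Let $\|Q^{-1}\|_2<2\beta$, $\lambda>0$, $\lambda\,\lambda_{\max}(BQ^{-1}B^T)<4/3$ and $0\le\kappa<1$. From any initial point, the sequence $w^k=(v^k,u^k)$ given by (2.2) converges to a fixed point of $T$, and $u^k$ converges to a solution of (1.1).*

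*Proof.* By Proposition 3.2, $T$ has a fixed point $w^*$. Lemma 3.3 and the triangle inequality give

$$\|T_\kappa w-w^*\|_E\le\|w-w^*\|_E,\quad\text{with equality only if }Tw=w.\tag{3.3}$$

Thus $\|w^k-w^*\|_E$ decreases to a limit, and the bounded sequence $(w^k)$ has a cluster point $\bar w$. By continuity, $T_\kappa\bar w$ is a cluster point too. All cluster points lie at the same distance from $w^*$, so (3.3) gives $T\bar w=\bar w$.

We may therefore take $w^*=\bar w$. Then $\|w^k-\bar w\|_E$ is nonincreasing and tends to zero along a subsequence, so $w^k\to\bar w$. The last assertion follows from Proposition 3.2. ∎

**Remark 3.5.** The two inequalities in Proposition 3.1 are also the starting point of [1,4]. Li and Yan use the coefficient $2\theta-1$ in place of $\frac12$ in (2.4), with $\theta\in(3/4,1]$ chosen according to $\rho$. Our norm is their excluded limit $\theta=3/4$, at which the primal term of their descent inequality [9, Theorem 1] vanishes. Their estimate discards a multiple of $\|B^*(p+q)\|^2$. Keeping this square in (3.2) is what allows one norm to serve for the whole range. Since only strict decrease is needed, the square never has to be converted into a bound on $\|u^+-u\|$.

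## 4. Examples

Nothing in this section is needed for Theorem 3.4.

### 4.1. A scalar problem

Take $M=N=1$, $B=Q=1$, $f_1=|\cdot|$ and $f_2=0$. Then $J$ is the projection onto $[-1/\lambda,1/\lambda]$, $\rho=\lambda$, and the only fixed point is the origin.

For $\lambda=1$, the map $T$ has the orbit $(0,1)\mapsto(1,0)\mapsto(0,0)$. The squared distances to the origin are as follows.

| Quadratic form | $(0,1)$ | $(1,0)$ | $(0,0)$ |
|---|---|---|---|
| $u^2+v^2$, as in [1,4] | 1 | 1 | 0 |
| $u^2$, the limit of the metric in [6] | 1 | 0 | 0 |
| $u^2+\frac12v^2$, as in (2.4) | 1 | 1/2 | 0 |

Each of the first two forms is unchanged by one of the steps. Their mean decreases at both.

For $\lambda=4/3$, the map $T$ exchanges $(\frac38,-\frac14)$ and $(-\frac38,\frac14)$. Hence the bound on $\rho$ cannot be weakened when $\kappa=0$, in agreement with [9,10].

### 4.2. Gaussian image deblurring

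Let $f_1$ be a norm and $f_2(u)=\frac12\|Ku-b\|_2^2$, and suppose that $\ker K\cap\ker B=\{0\}$. The objective is then coercive, so (1.1) has a solution. The experiments in [1] use $Q=K^TK+\epsilon B^TB$ with $\epsilon>0$.

**Corollary 4.1.** *For this $Q$, the conclusion of Theorem 3.4 holds whenever $0<\lambda<4\epsilon/3$ and $0\le\kappa<1$.*

*Proof.* From $Q\succeq\epsilon B^TB$ we get $\rho\le\lambda/\epsilon<4/3$. From $Q\succeq K^TK$ we get $KQ^{-1}K^T\preceq I$. With $x=u-u'$, it follows that

$$\|h(u)-h(u')\|^2=\|x\|^2-2\|Kx\|_2^2+(Kx)^TKQ^{-1}K^T(Kx)\le\|x\|^2-\|Kx\|_2^2.$$

Since $Kx=0$ implies $h(u)-h(u')=x$, the conclusion of Proposition 3.1(ii) holds. That was the only use of the hypothesis $\|Q^{-1}\|_2<2\beta$. ∎

For $\kappa=0$ this can also be deduced from [9]. The corollary covers the values $\epsilon=0.1$ and $\lambda=0.125$ chosen in [1], which (1.3) does not. To see this, take periodic first differences and the $8\times8$ box blur on a grid of even size. The image $u_{ij}=(-1)^i$ satisfies $Ku=0$ and $B^TBu=4u$. Hence $\rho=1.25$ and $\|Q^{-1}\|_2\ge2.5$, whereas $\beta\le1$. Both conditions in (1.3) fail.

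## 5. Conclusion

In the norm (2.4), one step of FP²O_QN brings every non-fixed point strictly closer to every fixed point. This property survives relaxation, and it implies convergence by compactness. The plain algorithm, the relaxed algorithm, the endpoint $\rho=1$ and the range $1<\rho<4/3$ therefore all follow from the single computation (3.2).

## References

[1] D.-Q. Chen et al., Fixed point algorithm based on quasi-Newton method for convex minimization problem with application to image deblurring, arXiv:1412.4438 (2014). Theorem numbers refer to this version. Journal version: Adv. Comput. Math., doi:10.1007/s10444-016-9462-3.

[2] C. A. Micchelli, L. Shen, Y. Xu, Proximity algorithms for image models: denoising, Inverse Problems 27 (2011) 045009.

[3] I. Loris, C. Verhoeven, On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty, Inverse Problems 27 (2011) 125007.

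[4] P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Problems 29 (2013) 025011.

[5] Y. Drori, S. Sabach, M. Teboulle, A simple algorithm for a class of nonsmooth convex-concave saddle-point problems, Oper. Res. Lett. 43 (2015) 209–214.

[6] P. L. Combettes, L. Condat, J.-C. Pesquet, B. C. Vũ, A forward-backward view of some primal-dual optimization methods in image recovery, Proc. IEEE ICIP (2014); arXiv:1406.5439.

[7] D. O'Connor, L. Vandenberghe, On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting, Math. Program. 179 (2020) 85–108.

[8] L. Condat, D. Kitahara, A. Contreras, A. Hirabayashi, Proximal splitting algorithms for convex optimization: a tour of recent advances, with new twists, SIAM Review 65 (2023) 375–435.

[9] Z. Li, M. Yan, New convergence analysis of a primal-dual algorithm with large stepsizes, Adv. Comput. Math. 47 (2021); arXiv:1711.06785.

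[10] B. He, F. Ma, X. Yuan, Optimal proximal augmented Lagrangian method and its application to full Jacobian splitting for multi-block separable convex minimization problems, IMA J. Numer. Anal. 40 (2020) 1188–1216.

[11] S. Dai, M. Yan, Unified ergodic primal-dual gap rates with unhalved primal stepsizes, arXiv:2606.21482 (2026).

[12] L. Elsner, I. Koltracht, M. Neumann, Convergence of sequential and asynchronous nonlinear paracontractions, Numer. Math. 62 (1992) 305–319.

[13] R. T. Rockafellar, Convex Analysis, Princeton University Press, 1970.
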